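# A One-Formula Proof That Tradeoff Resolution Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

When one variable in a Bayesian network acts on another along paths of opposite sign, the signs alone do not say which effect prevails. Liu and Wellman (1998) showed that settling this question is NP-hard, using a sequence of queries and the hardness of approximate inference. We give a direct reduction from satisfiability. It writes down one Boolean formula, reads the formula as a network, and compares two probabilities. No earlier result about the complexity of inference is needed. The networks produced have a decisive sign on every arc and only two competing paths. Changing one connective strengthens the conclusion to PP-hardness.

## 1 Introduction

A decision maker often needs to know only whether an action makes an outcome more or less likely. One might hope that the direction of an effect is much cheaper to find than its size. Liu and Wellman (1998, Theorem 1) showed that when influences compete, even finding the direction is NP-hard.

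Their argument starts from the theorem of Dagum and Luby (1993) that absolute approximation of probabilities in Bayesian networks is NP-hard. It locates an unknown probability by sweeping a parameter through two families of tradeoff queries, one for each half of the unit interval.

We show that the approximation theorem, the sweep, and the case distinction can all be dropped. Under a uniformly random assignment, a formula on $n$ variables is true with probability either $0$ or at least $2^{-n}$. One comparison with an event of probability $2^{-n-1}$ therefore decides satisfiability, and the comparison can be written into the formula itself. The only external fact used is that satisfiability of Boolean formulas is NP-hard (Cook 1971).

Section 2 defines the problem, and Section 3 contains the whole proof. Section 4 draws two further consequences from the construction. We close by relating it to earlier work.

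## 2 Qualitative probabilistic networks

### 2.1 Signs of arcs

Bayesian networks are given by explicit tables of rational conditional probabilities. Since we prove a lower bound, it suffices to consider Boolean nodes. The events that a node $X$ is true and false are written $x$ and $\bar x$.

An arc from $X$ to $Z$ is *positive* if

$$\Pr(z\mid x,\boldsymbol y)\ \ge\ \Pr(z\mid \bar x,\boldsymbol y)$$

for every assignment $\boldsymbol y$ to the other parents of $Z$. It is *negative* if the reverse inequality always holds. In either case its sign is *decisive*. This is the Boolean case of Wellman's (1990) definition by stochastic dominance. The graph labeled with these signs is the *qualitative probabilistic network*.

### 2.2 Tradeoffs and their resolution

Qualitative inference multiplies signs along a path and then combines parallel paths (Wellman 1990; Druzdzel & Henrion 1993). If a decision node $D$ reaches a target node $T$ by both a positive and a negative path, the result is ambiguous. This situation is a *tradeoff*.

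*Tradeoff resolution* takes the numerical network and two nodes whose relationship is qualitatively ambiguous, and asks for the sign of the overall influence. For Boolean nodes, this is the sign of

$$\Delta(D,T)=\Pr(t\mid d)-\Pr(t\mid\bar d).$$

In all our instances $\Delta\neq0$, so the convention for reporting ties is immaterial.

## 3 Hardness of tradeoff resolution

**Theorem 1** *It is NP-hard to resolve qualitative tradeoffs. This holds even for Boolean networks without evidence in which every node has at most two parents, every table entry is $0$, $1/2$ or $1$, every arc has a decisive sign, and exactly two directed paths lead from the root $D$ to the target $T$.*

The first sentence is the theorem of Liu and Wellman. The restrictions come with the construction.

**Proof.** We reduce from satisfiability. Let $\varphi$ be a formula built with $\neg$ and binary $\wedge,\vee$, and let $X_1,\dots,X_n$ be its variables. Take two new variables $D$ and $X_0$, and put

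$$T\;=\;(D\wedge\varphi)\ \vee\ \bigl(\neg D\wedge(X_0\wedge X_1\wedge\dots\wedge X_n)\bigr).\tag{1}$$

Read (1) as a Bayesian network (Figure 1). Each variable is a root, true with probability $1/2$. Each occurrence of a connective is a node whose parents are its arguments and whose table is its truth table. The outermost connective is the node $T$. There are $O(|\varphi|)$ nodes, each with at most two parents, so the network can be built in polynomial time.

Arcs into $\neg$ nodes are negative. All other arcs are positive, because $\wedge$ and $\vee$ are nondecreasing in each argument. The variable $D$ occurs twice in (1), once plain and once negated. So there are exactly two directed paths from $D$ to $T$, one of each sign, and the instance is a tradeoff.

Let $s$ be the number of assignments to $X_1,\dots,X_n$ that satisfy $\varphi$. The roots are independent, so substituting each value of $D$ in (1) gives

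$$\Pr(t\mid d)=\frac{s}{2^n},\qquad \Pr(t\mid\bar d)=\frac{1}{2^{n+1}}.\tag{2}$$

Hence $\Delta(D,T)=(s-\tfrac12)/2^n$. This is positive if $\varphi$ is satisfiable and negative if it is not. ∎

```
                 φ(X1,…,Xn)
                     │ +
            +        ▼        +
       ┌──────────► AND ──────────┐
       │                          ▼
       D                          T (OR)
       │                          ▲
       └──► NOT ──► AND ──────────┘
         −       +   ▲        +
                     │ +
               X0 ∧ X1 ∧ … ∧ Xn
```

Figure 1: The network for (1). The upper and lower subnetworks share the roots $X_1,\dots,X_n$.

## 4 Consequences of the construction

Neither result in this section is needed for Theorem 1.

### 4.1 Changing one connective

The majority satisfiability problem asks whether a formula on $n\ge1$ variables has more than $2^{n-1}$ satisfying assignments. It is complete for the class PP, which contains NP (Gill 1977).

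**Corollary 1** *Under the restrictions of Theorem 1, tradeoff resolution is PP-hard.*

**Proof.** In (1), replace $X_0\wedge X_1\wedge\dots\wedge X_n$ by $X_0\vee(X_1\wedge\dots\wedge X_n)$. The restrictions still hold, and now $\Pr(t\mid\bar d)=\tfrac12+2^{-n-1}$. Thus

$$\Delta(D,T)=\bigl(s-2^{n-1}-\tfrac12\bigr)/2^n,$$

which is positive if $s>2^{n-1}$ and negative otherwise. ∎

Deciding whether a marginal probability in a Bayesian network exceeds a given threshold is in PP (Littman, Majercik, & Pitassi 2001). Any such question about exact inference therefore reduces to a single tradeoff query.

### 4.2 Reversing the query

The two probabilities in (2) may be exponentially close. This is to be expected: when $D$ is a root and there is no evidence, forward sampling finds the sign with high probability from $O(1/\Delta^2)$ samples. In the opposite direction, however, the same network poses a hard query with a constant margin.

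**Corollary 2** *In the networks of Theorem 1 defined by (1), $|\Delta(T,D)|\ge1/6$, and it is NP-hard to find the sign of $\Delta(T,D)$.*

**Proof.** By (2), both values of $T$ have positive probability, and Bayes' rule gives

$$\Pr(d\mid t)=\frac{2s}{2s+1}.\tag{3}$$

The prior $\Pr(d)=1/2$ is a weighted average of $\Pr(d\mid t)$ and $\Pr(d\mid\bar t)$, so it lies between them. If $s=0$, then $\Pr(d\mid t)=0$ and $\Delta(T,D)\le-1/2$. If $s\ge1$, then $\Pr(d\mid t)\ge2/3$ and $\Delta(T,D)\ge1/6$. ∎

By (3), it is also NP-hard to approximate a posterior probability to within any fixed absolute error below $1/3$. This is a form of the Dagum–Luby theorem. The premise of the original argument thus appears here as a by-product.

## 5 Discussion

We have derived the hardness of tradeoff resolution from formula (1) and the two probabilities in (2). The only earlier proof of this theorem that we know is that of Liu and Wellman (1998), and the idea of using a tradeoff to test a probability against a threshold is theirs. Their reduction makes $O(1/\alpha)$ queries for a step size $\alpha$. At inverse-polynomial precision, an unconditional probability can be estimated by sampling. Their argument should therefore be read with evidence in the underlying network, or with the sweep replaced by bisection to exponential precision. The present reduction makes one query and has no precision to choose.

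The other ingredients are also standard. Encoding satisfiability in a network with uniform roots is due to Cooper (1990). We use the version with one node per connective, as do Park and Darwiche (2004) and Kwisthout and van der Gaag (2008). Switching between a formula and a reference event, so that one satisfying assignment tips the balance, is the device behind the usual proof that NP is contained in PP (Gill 1977). The contrast between forward and backward inference in Section 4.2 is discussed for Boolean circuits by Janzing (2007). Our contribution is to put the comparison inside the formula. Then there is no separate numerical gadget to analyze, and the signs of the arcs can be read from the connectives.

The closest construction is that of Kwisthout and van der Gaag (2008), who conjoin a formula with a fresh variable in their study of parameter tuning. This is the first half of (1). By itself it presents no tradeoff, since the fresh variable has a single path to the target and qualitative inference returns a correct weak sign. Van der Gaag, Bodlaender, and Feelders (2004) use a similar switch to show that monotonicity in a *set* of observed variables is $\mathrm{coNP}^{\mathrm{PP}}$-complete. Their reduction starts from the MAP problem and quantifies over joint assignments to that set, whereas a tradeoff query has one decision node. Kwisthout and Tel (2006) prove NP-hardness of inference for a different kind of input, in which influences are specified by intervals.

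Theorem 1 shows that limiting the number or length of the competing paths does not make resolution tractable. Our instances have two such paths, of lengths two and three. All the difficulty lies in the subnetwork that sets the strength of one of them, and the decision node has no effect on that subnetwork.
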